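# Existence and Failure of Complete Invariants for Mixtures of Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two losses are compatible if some rule is optimal for both. In standard families, the connected components of this relation are labelled by one quantity, such as a quantile level. We ask whether a measurable label always exists for the mixtures of finitely many losses under Bayes optimality. It does for two losses, and it can fail for three. We construct three squared-error losses whose mixtures obey a zero–one law: every component is dense and has area zero, and every measurable union of components has zero or full area. We then determine the worst case for each number of losses. For two losses the components are classified by a real number, for three by a real number modulo the rationals, and for four or more by a sequence modulo the bounded sequences. Each bound is attained, even by Huber losses in a normal model with a suitable decision class. With four losses, measurable labels are absent on an open set of smooth problems. Under minimax optimality, two losses already produce every closed compatibility graph.

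**Keywords:** Bayes act · compatibility component · exclusivity region · Borel reducibility · zero–one law

## 1 Introduction

A decision maker with several criteria often combines them into a weighted loss. Some changes of the weights leave an optimal rule optimal, and others do not. One would like a quantity, computed from the weights, that says which regime a given mixture belongs to. This paper asks whether such a quantity has to exist. The answer depends on how many criteria are being combined.

For particular families the quantity is known. Consistent quantile scores are sorted by their level [7, 4]. Halkiewicz [8] gives a general framework, in which two losses are *compatible* if they have an optimal rule in common, and an *exclusivity region* is a set of losses with no compatible partner outside it. The regions are the unions of the connected components of the compatibility graph. That paper finds complete invariants for quantile, margin and Huber losses, and shows that a segment of losses with unique, nonconstant Bayes acts has uncountably many components.

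These results rest on uniqueness of the optimal rule. When there are ties, compatibility need not be transitive, and the components are the objects left to classify [8]. Ties arise as soon as a decision includes a discrete choice. A component may then be an infinite chain of mixtures, each sharing a rule with the next, and it is unclear whether any formula can tell two such chains apart.

Section 3 treats three kinds of family. Mixtures of two losses always have a Borel complete invariant (Proposition 1). Mixtures of three losses may have a continuum of components although every measurable invariant is almost everywhere constant (Theorem 1). Mixtures of four losses can reproduce any closed graph on an interval (Theorem 2). Section 4 shows that the three-loss example is the worst possible (Theorem 3), determines the worst case for every number of losses (Theorem 4), and shows that the failure can survive all small perturbations (Theorem 5).

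Several ingredients are borrowed. Concavity of the minimal Bayes risk is classical [5]. The pattern of segments in Theorem 1 is adapted from the linear foliation of a torus modulo a sign, a basic measured foliation [3]. Theorem 2 uses the neighbourliness of the moment curve [6], and the upper bound for four or more losses is an application of Rosendal's theorem [15].

The closest classification results concern arc components. Becker [1] showed that those of compact subsets of $\mathbb R^3$ realize all analytic equivalence relations. Uyar [16, 17] and Hevessy, Uyar and Vejnar [9] showed that the worst case in the plane has the complexity of the reals modulo the rationals. Theorem 3 follows their division into components with and without triods. In those works one chooses the space and allows all arcs. Here the space is a fixed simplex, and the only permitted moves are segments on which one concave function is affine.

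To our knowledge, the contributions not found in earlier work are:

- a zero–one law for exclusivity regions (Theorem 1);
- the realization of arbitrary closed graphs, by four losses under Bayes optimality and by two under minimax optimality (Theorem 2, Proposition 2);
- the exact worst case for each number of losses (Theorems 3 and 4);
- an open set of decision problems without a Borel complete invariant (Theorem 5).

Section 2 fixes the setting. Section 5 turns to minimax optimality, and Section 6 states what remains open.

## 2 Mixtures, components and invariants

**Notation.** Fix losses $L_1,\dots,L_k:\Theta\times\mathcal A\to[0,\infty)$ with $k\ge2$, a class $\mathscr D$ of rules, and an operator $\mathcal O$ that assigns to a loss its set of optimal rules. Let $\Delta$ be the simplex of weights, with vertices $e_1,\dots,e_k$, and put $L_w=\sum_iw_iL_i$. We write $w\sim w'$ if $\mathcal O(L_w)\cap\mathcal O(L_{w'})\ne\emptyset$, and $\approx$ for the equivalence relation on $\Delta$ generated by $\sim$. Its classes are the *components*, and their unions are the *exclusivity regions*.

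**Assumption 1 (Linear criterion).** There is a map $r:\mathscr D\to[0,\infty)^k$ such that
$$\mathcal O(L_w)=\arg\min_{\delta\in\mathscr D}\,w\cdot r(\delta)\neq\emptyset\qquad(w\in\Delta).$$

When the minima are attained, this covers Bayes optimality over any class of rules with finite Bayes risks, and optimality among equivariant rules with finite constant risks. It includes the operator $\mathcal O_Q(L)=\arg\min_a\int L(\theta,a)\,Q(d\theta)$ of a problem without data. Assumption 1 is in force until Section 5.

Put $V(w)=\min_\delta w\cdot r(\delta)$, and call a segment in $\Delta$ *flat* if $V$ is affine on it.

**Lemma 1 (Flat segments).** *The function $V$ is concave and continuous, and $w\sim w'$ if and only if $[w,w']$ is flat. A rule optimal at both ends of a segment is optimal along it. The relation $\sim$ is compact and $\approx$ is $\sigma$-compact.*

*Proof.* As a minimum of linear functions, $V$ is concave and upper semicontinuous. If $w_n\to w$, then $w_n\ge(1-\varepsilon_n)w$ coordinatewise for some $\varepsilon_n\to0$. Hence $V(w_n)\ge(1-\varepsilon_n)V(w)$, and $V$ is continuous.

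For each $\delta$, the function $u\mapsto u\cdot r(\delta)-V(u)$ is convex and nonnegative. If it vanishes at $w$ and $w'$, it vanishes on $[w,w']$, which is therefore flat. Conversely, let the segment be flat and let $\delta$ be optimal at its midpoint. Along the segment the same function is affine, nonnegative and zero at the midpoint, so it vanishes at both ends.

Thus $\sim$ is given by the closed condition $2V(\frac{w+w'}2)=V(w)+V(w')$. Its iterates are compact, and their union is $\approx$. ∎

**Definition 1 (Invariants).** An *invariant* is a map on $\Delta$ that takes equal values at compatible weights. It is *complete* if its level sets are the components.

The first condition is the separation property (S) of [8]. For single-valued $\mathcal O$, completeness also agrees with the notion used there. Without a regularity requirement it is trivial to achieve, since a weight can be labelled by its own component. We ask only for measurability.

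**Comparing classification problems.** For equivalence relations $E,F$ on standard Borel spaces, write $E\le_BF$ if there is a Borel map $I$ with $xEy\iff I(x)\,F\,I(y)$. We use three benchmarks:

- $E_{\rm eq}$ is equality on $\mathbb R$;
- $E_{\rm Vit}$ relates two reals whose difference is rational;
- $E_{\ell^\infty}$ relates two real sequences whose difference is bounded.

A relation $E$ is *smooth* if $E\le_BE_{\rm eq}$. Every standard Borel space embeds measurably in $\mathbb R$. If $\approx$ is not smooth, it therefore has no Borel complete invariant with values in $\mathbb R^d$, in a separable function space or in the probability laws on $\mathbb R$.

We need four known facts.

**(F1)** Suppose a probability measure gives every $E$-class measure $0$, and every Borel union of classes measure $0$ or $1$. Then $E$ is not smooth. Indeed, a real Borel function constant on classes has a distribution function with values in $\{0,1\}$, so it is almost surely constant.

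**(F2)** If a Borel equivalence relation $E$ is not smooth, then $E_{\rm Vit}\le_BE$ [10, 2].

**(F3)** The orbit relation $E$ of a Borel action of a finitely generated group of polynomial growth is hyperfinite [11], and hence $E\le_BE_{\rm Vit}$ [2].

**(F4)** Every $\sigma$-compact equivalence relation $E$ on a Polish space satisfies $E\le_BE_{\ell^\infty}$. Moreover, $E_{\ell^\infty}$ reduces to its own restriction to the compact space $\prod_{n\ge1}\{0,\dots,n-1\}$ [15].

The benchmarks are strictly increasing in complexity. The relation $E_{\rm Vit}$ is not smooth, by (F1). By a theorem of Kechris and Louveau [13], $E_{\ell^\infty}$ does not reduce to the orbit relation of any Borel action of a Polish group.

## 3 Mixture families and their components

### 3.1 Two losses, and convex losses of a scalar action

**Proposition 1 (Interval structure).** *The relation $\approx$ is smooth in each of the following cases:*

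*(i) $k=2$;*

*(ii) $k$ is arbitrary, $\mathcal O=\mathcal O_Q$, $\mathcal A=\mathbb R$, and every $L_i(\theta,\cdot)$ is convex.*

*Proof.* In case (i), identify $\Delta$ with $[0,1]$ and let $A(w)$ be the component of $w$. It is an interval by Lemma 1. In case (ii), let $A(w)$ be the union of the sets $\mathcal O_Q(L_{w'})$ over $w'\approx w$. These sets are intervals, any two linked by a finite chain of intersections, so $A(w)$ is again an interval.

In both cases distinct components give disjoint intervals. The set $\{(w,a):a\in A(w)\}$ is $\sigma$-compact, by Lemma 1 and, in case (ii), continuity of the risks. Hence $\sup A(w)$ and $\inf A(w)$ are Borel functions of $w$. The midpoint of the interval $\arctan A(w)$ belongs to that interval, so it is a Borel complete invariant. ∎

### 3.2 Three squared-error losses and a zero–one law

Let $\theta$ have a law $Q$ with mean zero and finite variance. An action consists of one of seven options $T$ and a real estimate $a$. The three losses have the form
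$$L_i\bigl(\theta,(T,a)\bigr)=(a-\theta-\mu_{iT})^2+c_{iT},\qquad i=1,2,3.\tag{1}$$
Each criterion thus attaches an offset and a fixed cost to each option. For $\gamma\in(0,1)$, let $\Gamma$ be the group of maps $s\mapsto\pm s+2m+2n\gamma$ with $m,n\in\mathbb Z$. It is generated by the reflections about $0$, $\gamma$ and $1$.

**Theorem 1 (Zero–one law).** *For every $\gamma\in(0,1)$ there are constants $\mu_{iT}\in\mathbb R$ and $c_{iT}\ge0$, and a piecewise affine $h:\Delta\to\mathbb R$, with the following properties under $\mathcal O_Q$. The Bayes act of $L_w$ is unique for all $w$ outside nine segments, and*
$$w\approx w'\iff h(w')\in\Gamma h(w).\tag{2}$$
*If $\gamma$ is rational, $\approx$ is smooth. If $\gamma$ is irrational, then:*

*(i) every component is dense in $\Delta$ and has area zero;*

*(ii) every Lebesgue measurable exclusivity region has zero or full area;*

*(iii) every real Lebesgue measurable invariant is almost everywhere constant, and $\approx$ is not smooth.*

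*Proof. Step 1: a triangulation.* Put
$$p_1=\tfrac15(1,2,2),\qquad p_2=\tfrac15(2,1,2),\qquad p_3=\tfrac15(2,2,1).$$
The nine segments $p_ip_j$ and $p_ie_j$, $i\ne j$, cut $\Delta$ into seven closed triangles, which will serve as the options. Table 1 defines two affine functions $h_T,g_T$ on $\Delta$ for each triangle $T$.

**Table 1.** The seven options.

| $T$ | vertices | $h_T$ at these vertices | $g_T(w)$ |
|---|---|---|---|
| $T_0$ | $p_1,\ p_2,\ p_3$ | $0,\ \gamma,\ 1$ | $1$ |
| $C_1$ | $e_1,\ p_2,\ p_3$ | $1+\gamma,\ \gamma,\ 1$ | $\frac53(1-w_1)$ |
| $C_2$ | $p_1,\ e_2,\ p_3$ | $0,\ 1-\gamma,\ 1$ | $\frac53(1-w_2)$ |
| $C_3$ | $p_1,\ p_2,\ e_3$ | $0,\ \gamma,\ \gamma-1$ | $\frac53(1-w_3)$ |
| $S_1$ | $p_1,\ e_2,\ e_3$ | $0,\ 1-\gamma,\ 1-\gamma$ | $5w_1$ |
| $S_2$ | $e_1,\ p_2,\ e_3$ | $\gamma-1,\ \gamma,\ \gamma-1$ | $5w_2$ |
| $S_3$ | $e_1,\ e_2,\ p_3$ | $1+\gamma,\ 1+\gamma,\ 1$ | $5w_3$ |

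On six of the nine inner edges, the two adjacent functions $h_T$ agree. On the other three,
$$h_{S_1}+h_{C_3}=0\ \text{ on }p_1e_3,\qquad h_{S_2}+h_{C_1}=2\gamma\ \text{ on }p_2e_1,\qquad h_{S_3}+h_{C_2}=2\ \text{ on }p_3e_2.\tag{3}$$
The orbit $\Gamma h_T(w)$ is therefore the same for all triangles $T$ containing $w$. Define $h(w)=h_T(w)$, using the first such triangle in the table.

Let $g$ be the continuous function equal to $g_T$ on each $T$. It is $0$ at the $e_i$ and $1$ at the $p_i$. From the table, $g_T-g\ge\frac13$ at each of the three vertices outside $T$. Write $w$ as a convex combination of the vertices of a triangle containing it, and let $\lambda$ be the total weight on vertices outside $T$. Then $g_T(w)-g(w)\ge\lambda/3$ and $\operatorname{dist}(w,T)\le\sqrt2\,\lambda$. Hence
$$g_T-g\ge\tfrac15\operatorname{dist}(\cdot,T)\quad\text{on }\Delta.\tag{4}$$

*Step 2: the losses.* Let $m_T$ be the affine function that equals $h_T^2$ at the vertices of $T$, and put $v_T=m_T-h_T^2$. On an edge $yz$ of $T$,
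$$v_T\bigl((1-t)y+tz\bigr)=t(1-t)\bigl(h_T(y)-h_T(z)\bigr)^2 .$$
The reflections in (3) do not change the right-hand side. So the restrictions $v_T|_T$ fit together into a Lipschitz function $v$ on $\Delta$. Each $v_T-v$ is Lipschitz and vanishes on $T$. By (4), we can fix $M$ so large that, for all $T$,
$$v_T+Mg_T\ \ge\ v+Mg+\operatorname{dist}(\cdot,T)\quad\text{on }\Delta.\tag{5}$$

Set $\mu_{iT}=h_T(e_i)$ and $c_{iT}=v_T(e_i)+Mg_T(e_i)$. The costs are nonnegative by (5), because $v(e_i)=g(e_i)=0$. Apart from the constant $\operatorname{Var}\theta$, the risk of $(T,a)$ under $L_w$ is
$$a^2-2a\,h_T(w)+m_T(w)+Mg_T(w)=\bigl(a-h_T(w)\bigr)^2+v_T(w)+Mg_T(w),$$
since this expression is affine in $w$ and correct at each $e_i$. Equality holds in (5) on $T$, so
$$\mathcal O_Q(L_w)=\{(T,h_T(w)):T\ni w\}.$$
This proves the uniqueness claim. It also shows that $w\sim w'$ exactly when both points lie in one triangle $T$ and $h_T(w)=h_T(w')$. The forward implication in (2) follows.

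*Step 3: the reverse implication.* For $s\in[0,1]$, let $K(s)$ be the component of $(1-s)p_1+sp_3$. Extend $K$ to an even, $2$-periodic function on $\mathbb R$. We claim that $w\in K(h_T(w))$ whenever $w\in T$. It suffices to check one point on each level set of $h_T$ in $T$. We take the triangles in the following order.

1. In $T_0$ and $C_2$, every level meets $p_1p_3$, where the claim is the definition of $K$.
2. In $S_1$, every level meets $p_1e_2$, where $h_{S_1}=h_{C_2}$.
3. In $S_3$, every level meets $p_3e_2$, where $h_{S_3}=2-h_{C_2}$.
4. In $C_3$, every level meets $p_1p_2$, where $h_{C_3}=h_{T_0}$, or $p_1e_3$, where $h_{C_3}=-h_{S_1}$.
5. In $C_1$, every level meets $p_2p_3$, where $h_{C_1}=h_{T_0}$, or $p_3e_1$, where $h_{C_1}=h_{S_3}$.
6. In $S_2$, every level meets $p_2e_3$, where $h_{S_2}=h_{C_3}$.

Now apply the claim to $(1-t)p_2+te_1$, which lies in both $C_1$ and $S_2$. This gives $K(\gamma+t)=K(\gamma-t)$ for $t\in[0,1]$. The identity extends to $[-1,1]$ by symmetry and to all $t$ by periodicity. So $K$ is invariant under the three reflections generating $\Gamma$, which proves (2).

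*Step 4: measure.* If $\gamma$ is rational, the distance from $h(w)$ to the discrete group $2\mathbb Z+2\gamma\mathbb Z$ is a Borel complete invariant.

Let $\gamma$ be irrational. Every $\Gamma$-orbit is countable and dense, and no $h_T$ is constant, so (2) gives (i). A measurable exclusivity region $R$ has the form $h^{-1}(A)$ for a $\Gamma$-invariant set $A\subseteq\mathbb R$. For $s\in(0,1)$, the section of $R\cap T_0$ at level $s$ has positive length if $s\in A$ and is empty otherwise. By Fubini's theorem $A\cap(0,1)$ is measurable, and hence so is $A$. A measurable set invariant under a dense group of translations is null or has null complement, by the Lebesgue density theorem. This gives (ii). Applying (ii) to the sublevel sets of an invariant, and using (F1), gives (iii). ∎

**Interpretation.** Let $\gamma$ be irrational, and draw two weights independently and uniformly. Almost surely each has a unique Bayes act, and the two lie in different components. Yet any given measurable invariant almost surely assigns them the same value. Ties occur only on a set of area zero, but every component passes through that set again and again.

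### 3.3 Four losses and arbitrary graphs

By a *closed graph* we mean a closed, reflexive, symmetric relation $G$ on $[0,1]$.

**Theorem 2 (Realization of closed graphs).** *Let $k\ge4$ and let $G$ be a closed graph. There are a compact set $\mathcal A\subset[0,\infty)^k$ and a continuous injection $\xi:[0,1]\to\Delta$ such that, for the losses $L_i(\theta,a)=a_i$:*

*(i) $\xi(s)\sim\xi(t)$ if and only if $(s,t)\in G$;*

*(ii) $\xi(s)\approx\xi(t)$ if and only if a finite path in $G$ joins $s$ to $t$.*

*Proof.* It suffices to treat $k=4$, since further losses can be taken equal to $L_4$. Choose affine coordinates $w=(x_1,x_2,x_3)$ in which the tetrahedron $\Delta$ contains the curve $\xi(t)=(t,t^2,t^3)$, $t\in[0,1]$.

*Chords.* Let $\Lambda_w$ be the linear functional on polynomials in $u$ of degree at most three given by $\Lambda_w(1)=1$ and $\Lambda_w(u^j)=x_j$. Then $\Lambda_{\xi(t)}$ is evaluation at $t$. For a monic quadratic $P$, the function $F_P(w)=\Lambda_w(P^2-u^4)$ is affine in $w$. Put
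$$\mathcal P=\{u^2+bu+c:|b|,|c|\le3\},\qquad \mathcal P_G=\{(u-s)(u-t):(s,t)\in G\}.$$
The set $\mathcal P_G$ is compact and lies in the interior of $\mathcal P$. The functions $V_-=\min_{\mathcal P}F_P$ and $V_+=\min_{\mathcal P_G}F_P$ are concave and Lipschitz, and $V_-\le V_+$. We claim that for $P=(u-s)(u-t)\in\mathcal P_G$,
$$F_P(w)=V_-(w)\iff w\in[\xi(s),\xi(t)].\tag{6}$$

For $q$ of degree at most one,
$$F_{P+q}(w)-F_P(w)=2\Lambda_w(Pq)+\Lambda_w(q^2).$$
Since $P$ is interior to $\mathcal P$, it is a minimizer exactly when $\Lambda_w(Pq)=0$ and $\Lambda_w(q^2)\ge0$ for all such $q$. Both conditions hold on the chord.

Conversely, suppose they hold. If $s\ne t$, the first makes $\Lambda_w$ a linear combination of the evaluations at $s$ and $t$. The coefficients sum to one, and taking $q=u-s$ and $q=u-t$ in the second condition shows that they are nonnegative. If $s=t$, then $\Lambda_w$ annihilates $(u-s)^2$ and $(u-s)^3$, and also $u-s$ by the Cauchy–Schwarz inequality. So $w=\xi(s)$.

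This proves (6). In particular, $Z=\{V_-=V_+\}$ is the union of the *$G$-chords* $[\xi(s),\xi(t)]$, $(s,t)\in G$.

*Removing all other flat segments.* Fix a strictly concave quadratic $\chi$ that is positive on $\Delta$, and put
$$V=\sum_{n\ge1}2^{-n}\min\bigl(V_+,\ V_-+\chi/n\bigr).$$
This function is concave and Lipschitz, and it equals $V_-$ on $Z$. By (6) it is affine on every $G$-chord.

Suppose $V$ is affine on a nondegenerate segment $J$. Then every summand is affine on $J$. Near any point outside $Z$ some summand is strictly concave, so $J\subseteq Z$, and $V_-$ is affine on $J$. Choose $P\in\mathcal P_G$ with $F_P=V_-$ at the midpoint of $J$. Since $F_P\ge V_-$, equality holds along $J$. By (6), $J$ lies in a $G$-chord.

*The decision problem.* Represent each affine function that supports $V$ at an interior point of $\Delta$ by its values at the four vertices. These vectors form a bounded set, because $V$ is Lipschitz. Its closure $\mathcal A$ satisfies $V(w)=\min_{a\in\mathcal A}w\cdot a$, with $w$ now written as a weight vector. Adding a constant to $V$ makes all coordinates nonnegative.

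By Lemma 1, two distinct weights are compatible exactly when they lie on a common $G$-chord. Any four distinct points of the curve are affinely independent, by the Vandermonde determinant. So a chord contains no third point of the curve, and distinct chords meet only at common endpoints. Both assertions follow. ∎

## 4 Structural properties of the classification problem

We now show that the examples of Section 3 are extremal, that they can be reproduced with standard losses, and that nonsmoothness can be stable.

### 4.1 An upper bound for three losses

We use two classical results. Moore's theorem [14] says that a family of pairwise disjoint triods in the plane is countable. Here a triod is a union of three arcs that are disjoint except for one common endpoint. The Lusin–Novikov theorem says that a Borel set with countable sections has a Borel projection and admits a Borel selection.

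**Theorem 3 (Three losses).** *If $k=3$, then $\approx\ \le_BE_{\rm Vit}$.*

*Proof.* Call $w$ a *branch point* if nondegenerate flat segments leave it in three different directions. A component with a branch point contains a triod, so there are countably many such components. Each is $\sigma$-compact. The set $Y_0$ of points compatible only with themselves has $\sigma$-compact complement. Let $Y$ be the Borel set left after removing $Y_0$ and the components with branch points.

By continuity of $V$, every nondegenerate flat segment lies in a unique maximal one, which is closed. In $Y$, two distinct maximal segments can meet only at an endpoint of both. Indeed, suppose a common point is interior to one of them. If they are collinear, their union is flat, contradicting maximality. If not, the common point is a branch point. Also, since $Y$ has no branch points, no point of $Y$ is an endpoint of three maximal segments.

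Let $\Omega$ be the set of ordered pairs $(z,z')$, $z\ne z'$, for which $[z,z']$ is a maximal flat segment in $Y$. It is Borel, because the pairs spanning a flat segment that can be properly extended form a $\sigma$-compact set. Define two involutions of $\Omega$:

- the first sends $(z,z')$ to $(z',z)$;
- the second sends $(z,z')$ to $(z,z'')$ if there is another maximal segment $[z,z'']$, and otherwise fixes it.

Both are Borel, the second by the Lusin–Novikov theorem. They define an action of the infinite dihedral group, which has linear growth. By the preceding paragraph, two elements of $\Omega$ lie in one orbit exactly when their segments lie in one component.

Each $w\in Y$ lies on one or two maximal segments, so we can select a corresponding element of $\Omega$ in a Borel way. Send each point of $Y_0$ to itself, and each component with a branch point to its own integer. This reduces $\approx$ to the orbit relation on the disjoint union $\Omega\sqcup Y_0\sqcup\mathbb N$, where the group acts trivially on the last two parts. Now apply (F3). ∎

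### 4.2 The worst case for each number of losses

Put $E^{(2)}=E_{\rm eq}$, $E^{(3)}=E_{\rm Vit}$, and $E^{(k)}=E_{\ell^\infty}$ for $k\ge4$.

**Theorem 4 (Trichotomy).**

*(i) For any $k$ losses satisfying Assumption 1, $\approx\ \le_BE^{(k)}$.*

*(ii) Fix any model, prior and $k$ losses whose set of finite Bayes risk vectors has nonempty interior in $\mathbb R^k$. Then there is a class of rules over which Bayes optimality satisfies Assumption 1 and $E^{(k)}\le_B\ \approx$.*

*Proof.* (i) Use Proposition 1 for $k=2$, Theorem 3 for $k=3$, and Lemma 1 with (F4) for $k\ge4$.

(ii) We first find a compact set $S$ of risk vectors whose relation $\approx$ attains the bound.

For $k=2$, take $S=\{(a^2,(1-a)^2):a\in[0,1]\}$. Then $\approx$ is equality on a segment.

For $k=3$, take the risk vectors of Theorem 1 with $\gamma$ irrational, restricting $a$ to a compact interval that contains every $h_T(\Delta)$. Fact (F2) gives $E_{\rm Vit}\le_B\ \approx$.

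For $k\ge4$, embed $\prod_n\{0,\dots,n-1\}$ homeomorphically in $[0,1]$. Let $G$ consist of the diagonal and the pairs of sequences that differ by at most one in every coordinate. This graph is closed, and two sequences are joined by a finite path exactly when their difference is bounded. Theorem 2 and (F4) give a suitable $S$.

Now choose $c\in\mathbb R^k$ and $\varepsilon>0$ such that every point of $c+\varepsilon S$ is a risk vector in the given problem. Take the class of rules whose risk vectors lie in $c+\varepsilon S$. Minimizing $w\cdot(c+\varepsilon s)$ over $s\in S$ is the same as minimizing $w\cdot s$, so the compatibility relation is that of $S$. ∎

**Huber losses.** The hypothesis of (ii) is mild. Let $\theta\sim N(0,1)$ and $X\mid\theta\sim N(\theta,1)$, and take Huber losses $\ell_{\kappa_i}(a-\theta)$ with distinct thresholds. Put $\beta(b)=(\mathbb E\,\ell_{\kappa_i}(b-Z))_{i\le k}$, where $Z\sim N(0,\frac12)$. Since $X$ is atomless, the rules $x/2+b(x)$ with finitely valued $b$ realize the whole convex hull of $\beta(\mathbb R)$.

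If this hull had empty interior, a nontrivial combination $\sum_ic_i\ell_{\kappa_i}$ would have constant Gaussian convolution. It would then be constant, by completeness of the normal location family. This is impossible, because its second derivative jumps by $-c_i$ at $\kappa_i$.

So any three distinct Huber losses lack a Borel complete invariant for their mixtures over some decision class. With four, the components need not even be classifiable by the orbits of a Polish group.

### 4.3 Stability under perturbation

Theorem 1 depends on the irrationality of $\gamma$, which might suggest that nonsmoothness needs exact tuning. With four losses it does not.

**Theorem 5 (An open set of nonsmooth problems).** *Let $k=4$. There is a closed disc $D\subset\mathbb R^2$ such that, for $\mathcal A=\mathbb Z_8\times D$, the quadruples of positive $C^2$ risk functions on $\mathcal A$ for which $\approx$ is not smooth contain a nonempty $C^2$-open set.*

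*Proof.* Write $B_w(j,a)$ for the risk of the action $(j,a)$ under $L_w$. It is affine in $w$, and we ignore an additive constant that makes it positive.

*Step 1: a problem with closed polygons as components.* Choose affine coordinates $w=(x,y,z)$ in which $\Delta$ contains $[-10,10]^3$. Put
$$h(w)=(|x|+z,\ |y|-z),\qquad g(w)=-|x|-|y|-|x+y|-|x-y|.$$
The planes $x=0$, $y=0$ and $x=\pm y$ cut $\mathbb R^3$ into wedges $W_1,\dots,W_8$, numbered counterclockwise from $W_1=\{0\le y\le x\}$. Let $h_j,g_j$ be the linear maps that agree with $h,g$ on $W_j$. Choose $D$ to contain every $h_j(\Delta)$ in its interior.

The difference $g_j-g$ is at least a positive multiple of $\operatorname{dist}(\cdot,W_j)$. The difference $|h_j|^2-|h|^2$ is locally Lipschitz and vanishes on $W_j$. So for large $M$, the functions $V_j=-|h_j|^2+Mg_j$ and $V=-|h|^2+Mg$ satisfy
$$V_j-V\ge\operatorname{dist}(\cdot,W_j)\quad\text{on }\Delta,\qquad V_j=V\quad\text{on }W_j.\tag{7}$$
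Define
$$B^0_w(j,a)=|a|^2-2a\cdot h_j(w)+Mg_j(w)=|a-h_j(w)|^2+V_j(w).$$
The action $(j,a)$ is optimal exactly on $J_j(a)=\{w\in\Delta\cap W_j:h_j(w)=a\}$.

Let $a=(s,t)\in U=[\frac12,3]^2$. Then $J_j(a)$ is a segment interior to $\Delta$ that avoids the $z$-axis. It runs from a *rear end* on $W_{j-1}$ to a *front end* on $W_{j+1}$, and meets both walls transversally. The eight segments form the closed polygon $|x|+|y|=s+t$, $z=s-|x|$. By (7), along the line $h_j=a$:

- $V_{j+1}-V_j$ has a simple zero at the front end and is positive on the rest of $J_j(a)$;
- $V_{j-1}-V_j$ has a simple zero at the rear end and is positive on the rest of $J_j(a)$;
- every other $V_i-V_j$, $i\ne j$, is positive on $J_j(a)$.

*Step 2: the return map.* Let $B$ be $C^2$-close to $B^0$. Then $B_w(j,\cdot)$ is strictly convex, with a nondegenerate interior minimizer $\tilde h_j(w)$ and minimum $\tilde V_j(w)$. By the implicit function theorem, these functions are $C^1$ and depend continuously on $B$ in the $C^1$ topology.

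The set $\{\tilde h_j=a\}$ is given by the two equations $\nabla_aB_w(j,a)=0$, which are affine in $w$. It is therefore the intersection of $\Delta$ with a line close to $\{h_j=a\}$. Along this line the three properties above persist for the $\tilde V_i$, uniformly in $a\in U$, and the two simple zeros are $C^1$ functions of $a$.

The set $\tilde J_j(a)$ on which $(j,a)$ is optimal is convex by Lemma 1, so it is exactly the segment between these zeros. Inside that segment $(j,a)$ is the only optimal action. At the rear end there is exactly one more, with index $j-1$. At the front end there is exactly one more, which we write as $(j+1,f_j(a))$. If $f_j(a)\in U$, this front end is therefore the rear end of $\tilde J_{j+1}(f_j(a))$.

Each $f_j$ is $C^1$-close to the identity. Hence $f_B=f_8\circ\dots\circ f_1$ is an embedding of $U_0=[1,2]^2$, depending continuously on $B$ in the $C^1$ topology. If $a$ has a two-sided $f_B$-orbit in $U_0$, the component containing $\tilde J_1(a)$ is precisely the chain of segments traced along that orbit. On the set of such points, the map
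$$a\longmapsto\text{midpoint of }\tilde J_1(a)\tag{8}$$
therefore reduces the orbit relation of $f_B$ to $\approx$.

*Step 3: prescribing the return map.* Let $f$ be a $C^\infty$ diffeomorphism of the plane that is sufficiently $C^3$-close to the identity and supported in the interior of $U_0$. Factor it as $f^{\rm v}\circ f^{\rm h}$, where
$$f^{\rm h}(s,t)=(\sigma(s,t),t),\qquad f^{\rm v}(s,t)=(s,\tau(s,t)),$$
and $\sigma$ is the first coordinate of $f$. Put
$$\phi_2=(s-\sigma)(s+\sigma+M),\qquad\phi_4=(t-\tau)(t+\tau+M),$$
and $\phi_j=0$ for the other indices. With $F_j(a)=-|a|^2+\phi_j(a)$, define
$$B_w(j,a)=F_j(a)+\nabla F_j(a)\cdot(h_j(w)-a)+Mg_j(w).$$
This is $C^2$-close to $B^0$. The function $F_j$ is strictly concave and so lies below its tangent planes. Hence $\tilde h_j=h_j$ and $\tilde V_j=V_j+\phi_j\circ h_j$.

For odd $j$ we have $h_j=h_{j+1}$, so $f_j$ is the identity. The maps $f_6$ and $f_8$ are also the identity, since the functions that determine them are unperturbed. For $j=2$, write $h_2(w)=(s,t)$ and $h_3(w)=(s',t)$. Then $s-s'=2x=g_3(w)-g_2(w)$, and
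$$\tilde V_2(w)-\tilde V_3(w)=\phi_2(s,t)-(s-s')(s+s'+M).$$
The zero near $s'=s$ is $s'=\sigma(s,t)$, so $f_2=f^{\rm h}$. The same computation across the plane $y=0$ gives $f_4=f^{\rm v}$. Thus $f_B=f$.

*Step 4: a horseshoe.* We can choose $f$ in Step 3 to have a hyperbolic fixed point with a transverse homoclinic point. Take a short-time map of a smooth flow, supported in the interior of $U_0$, that has a saddle with a homoclinic loop. Compose it with a small rotation about another point of the loop, cut off outside a small disc. At that point the unstable curve is tilted and the stable curve is unchanged.

A transverse homoclinic orbit persists under $C^1$-small perturbations, so $f_{B'}$ has one for every $B'$ in a $C^2$-neighbourhood of $B$. By the Birkhoff–Smale theorem [12, Theorem 6.5.5], some iterate of $f_{B'}$ has an invariant Cantor set on which it is conjugate to the two-sided shift on two symbols. The fair Bernoulli measure on this set is atomless and ergodic for that iterate. By (F1), the orbit relation of $f_{B'}$ restricted to this set is not smooth. By (8), neither is $\approx$. ∎

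## 5 Dependence on the operator

The bounds for two and three losses come from Lemma 1, which confines compatibility to flat segments. For minimax optimality there is no such constraint.

**Proposition 2 (Minimax optimality).** *For every closed graph $G$ there is a problem without data, with compact parameter and action spaces and polynomial losses $L_0,L_1$, in which the mixtures $L_\alpha=(1-\alpha)L_0+\alpha L_1$ and $L_{\alpha'}$ share a minimax rule if and only if $(\alpha,\alpha')\in G$. This holds with or without randomized rules.*

*Proof.* Let $\Theta=[0,1]$ and $\mathcal A=G$. For $a=(s,t)$ put
$$\Phi_a(\theta)=3\theta^2+(\theta-s)^2(\theta-t)^2.$$
On $[0,1]$ we have $\Phi_a''\ge2$ and $|\Phi_a'|\le10$. Hence
$$L_\alpha(\theta,a)=10+\Phi_a(\theta)+(\alpha-\theta)\Phi_a'(\theta)$$
is nonnegative and affine in $\alpha$. By convexity, its maximum over $\theta$ is $10+\Phi_a(\alpha)$, attained at $\theta=\alpha$ for every $a$. A randomized rule $\nu$ thus has maximal risk
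$$10+3\alpha^2+\int(\alpha-s)^2(\alpha-t)^2\,\nu(ds,dt).$$
Since $(\alpha,\alpha)\in G$, the rule is minimax exactly when it is concentrated on $\{(s,t)\in G:\alpha\in\{s,t\}\}$. For $\alpha\ne\alpha'$, two such sets meet if and only if $(\alpha,\alpha')\in G$. ∎

With the graph from the proof of Theorem 4, a single segment of losses has the full complexity of $E_{\ell^\infty}$. Under a linear criterion this takes four losses.

## 6 Discussion

For a linear criterion, the number of losses determines how hard the components of their mixtures can be to classify. A real label always suffices for two losses. Three may require a real number modulo the rationals. Four may be as hard as any $\sigma$-compact equivalence relation, and further losses add nothing. Hypotheses such as uniqueness of the optimal rule, which underlies the invariants of [8], or the convexity in Proposition 1, therefore cannot simply be dropped: without them a measurable complete invariant may not exist.

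The results have limits. They concern chains of compatible losses, and deciding whether two given losses are compatible can still be easy, as it is in Theorem 1. Components depend on the ambient family, which here is the full simplex of mixtures. The decision classes in Theorem 4(ii) are built for the purpose, and nothing is asserted about familiar classes such as linear predictors.

Two questions remain. The first is whether three losses can be stably nonsmooth, in the way that four are in Theorem 5. The second is whether the zero–one law can be stable for some number of losses. The obstruction in Theorem 5 is carried by a Cantor set of chains, so it leaves open whether a typical problem has an invariant that is complete outside a set of measure zero.
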